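# Polynomial classifiers need degree Θ(log k log log k) to be nearly optimal with k hidden variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We study sources in which the class drives $k$ conditionally independent hidden variables, each of which drives its own group of observed variables. Linear classifiers are known to be nearly optimal for such a source if every hidden variable has sufficiently diverse effects. We ask what degree a polynomial classifier needs when they do not. We show that degree $O(\log k\log\log k)$ always suffices to come within any fixed $\epsilon$ of the Bayes error rate, whatever the number of observed variables and the parameters of the source. This is tight: at a small constant fraction of that degree, every classifier can have error rate near $1/2$ while the Bayes error rate is near $0$. We also find, up to a constant factor, the diversity that makes degree $d$ sufficient. It is $d\,k^{1/d}$, for all $d$ up to order $\log k$.

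**Keywords** Learning theory · Bayes-optimal · Polynomial threshold functions · Hidden variables

## 1 Introduction

Features often come in groups that switch on together. A medical abstract that mentions insulin is likely to mention glucose too, and this remains true among abstracts of the same class. A simple model gives each such group a hidden variable, or topic. The class influences the topics, and each topic influences its own words.

Bshouty and Long (2012) showed that a linear classifier is nearly optimal for such a source if each of the $k$ hidden variables shifts the probabilities of $m$ observed variables by $\beta$, and $m\beta^2$ is somewhat larger than $k$. We call $m\beta^2$ the diversity. Their condition requires each topic to have more words than there are topics, which is a lot to ask when topics are numerous and narrow.

When a linear classifier is inadequate, a common remedy is to add products of features. How long must the products be? The Bayes optimal rule applies a nonlinear function to each group, and groups can be arbitrarily large, so it is not evident that the answer is bounded in terms of $k$ at all.

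We show that, for any fixed accuracy, the worst-case answer is $\Theta(\log k\log\log k)$. We also show how diversity lowers it. Degree $d$ is enough once the diversity is of order $d\,k^{1/d}$, and this cannot be improved for $d$ up to order $\log k$. Thus quadratic classifiers need diversity $\sqrt k$, and cubic classifiers need $k^{1/3}$. The lower bounds concern the error rate itself, and hold for the sign of an arbitrary polynomial.

The origin of the $\log\log k$ can be described informally. The log-odds of the class is a sum with one term per group. Each term is a sigmoid of the evidence about that group's hidden variable, and the evidence effectively ranges over an interval of length $N\approx\log k$. There may be many tiny terms, so we approximate each with small *relative* error. This calls for polynomials that decay like $e^{-|u|}$ on both sides of a point, and these have degree $N\log N$. For the converse, we build a source in which almost all information about the class comes from groups whose hidden variable remains in doubt. A polynomial of lower degree cannot single these groups out, and a smoothing argument shows that products across groups do not help.

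## 2 Definitions

### 2.1 Sources and classifiers

A *hidden variable model* consists of $\{-1,1\}$-valued random variables: a class $Y$, hidden variables $H_1,\dots,H_k$, and groups of observed variables $\mathbf X_i=(X_{i1},\dots,X_{im_i})$ for $1\le i\le k$. Their joint distribution has the form
$$\mathbf{Pr}(y)\prod_{i}\mathbf{Pr}(h_i\mid y)\prod_{i,j}\mathbf{Pr}(x_{ij}\mid h_i).$$

**Definition 1** ($\mathrm{opt}$ and $\mathrm{opt}_d$) We write $\mathrm{opt}$ for the Bayes error rate of predicting $Y$ from the observed variables $\mathbf X$. We write $\mathrm{opt}_d$ for the infimum of $\mathbf{Pr}(\operatorname{sign}f(\mathbf X)\ne Y)$ over real polynomials $f$ of degree at most $d$, where $\operatorname{sign}0=1$.

**Definition 2** (Diversity) Following Bshouty and Long, $H_i$ *$\beta$-affects* $X_{ij}$ if
$$|\mathbf{Pr}(X_{ij}=1\mid H_i=1)-\mathbf{Pr}(X_{ij}=1\mid H_i=-1)|>\beta.$$
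A model has *diversity at least $s$* if, for some $m$ and $\beta>0$ with $m\beta^2\ge s$, every hidden variable $\beta$-affects at least $m$ observed variables.

### 2.2 Probability tools

**Definition 3** (Squared Hellinger distance) For densities or mass functions $P$ and $Q$, let
$$h(P,Q)=1-\int\sqrt{PQ}=\frac12\int(\sqrt P-\sqrt Q)^2.$$

The function $h$ is jointly convex and at most $1$. For product distributions $P=\prod_jP_j$ and $Q=\prod_jQ_j$, we have the standard bounds
$$\int\min\{P,Q\}\le e^{-\sum_jh(P_j,Q_j)},\qquad d_{TV}(P,Q)^2\le2\sum_jh(P_j,Q_j),\tag{1}$$
where $d_{TV}$ is total variation distance. If $a,b>0$ and $t=|\ln(a/b)|$, the inequalities $x/(1+x)\le1-e^{-x}\le x$ give
$$\max\{a,b\}\,t^2\le(2+t)^2(\sqrt a-\sqrt b)^2,\qquad|a-b|\le\max\{a,b\}\,t.\tag{2}$$

We also use Bernstein's inequality in the following form. If $n\ge1$, a sum of independent $[-1,1]$-valued variables whose variance is $O(n)$ lies within $O(n)$ of its mean with probability at least $1-e^{-n}/2$.

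## 3 Polynomial approximation

Our first theorem makes no assumption about diversity.

**Theorem 1** *For every hidden variable model with $k$ hidden variables and every $0<\epsilon\le1/16$, we have $\mathrm{opt}_d\le\mathrm{opt}+\epsilon$ for some*
$$d=O\left(\log\frac1\epsilon\;\log\frac k\epsilon\;\log\log\frac k\epsilon\right).$$

Taking $\epsilon=\mathrm{opt}^2$ gives error rate $\mathrm{opt}+o(\mathrm{opt})$, with degree polylogarithmic in $k/\mathrm{opt}$.

Throughout this section, $L=\ln(1/\epsilon)$. Both $\mathrm{opt}$ and $\mathrm{opt}_d$ are continuous in the parameters of the model, and $\beta$-effects survive small perturbations. We may therefore assume that all parameters lie strictly between $0$ and $1$.

The first lemma replaces the log-odds by a sum whose terms are bounded and have small total variance. It plays the role of Lemma 4 of Bshouty and Long, but its bounds do not depend on $k$.

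**Lemma 1** *Let $W_1,\dots,W_k$ be finite-valued and conditionally independent given $Y$, with positive mass functions $A_i$ given $Y=1$ and $B_i$ given $Y=-1$. Let $\mathrm{opt}_W$ be the Bayes error rate given these variables. There are $\mathcal S\subseteq\{1,\dots,k\}$, $\theta\in(0,1/4]$ and $w_0\in\mathbf R$ such that*
$$\ell_i=\ln\frac{(1-\theta)A_i+\theta B_i}{(1-\theta)B_i+\theta A_i},\qquad\Lambda=w_0+\sum_{i\in\mathcal S}\ell_i(W_i)$$
*have the following properties.*

(a) *We have $|\ell_i|=O(L)$, and*
$$V:=\sum_{i\in\mathcal S}\sum_w\Big((A_i+B_i)\ell_i^2+|A_i-B_i|\,|\ell_i|\Big)(w)=O(L^3).$$

(b) *If $F$ is a real function of $(W_i)_{i\in\mathcal S}$ and independent randomness, then*
$$\mathbf{Pr}(\operatorname{sign}F\ne Y)\le\mathrm{opt}_W+4\epsilon+\mathbf E\min\{1,|F-\Lambda|\}.$$

*Proof* If $\sum_ih(A_i,B_i)\le L+1$, let $\mathcal S$ contain all indices. Otherwise choose $\mathcal S$ so that the sum over $\mathcal S$ lies in $[L,L+1]$. By (1), in either case the Bayes error rate given $(W_i)_{i\in\mathcal S}$ is at most $\mathrm{opt}_W+\epsilon$.

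Let $\theta=\epsilon^2/(2L+2)$, let $w_0$ be the prior log-odds of $Y$, and let $A_i'$ and $B_i'$ be the numerator and denominator in $\ell_i$. Then $|\ell_i|\le\ln(1/\theta)=O(L)$. We have $A_i+B_i=A_i'+B_i'$ and $|A_i-B_i|\le2|A_i'-B_i'|$, and convexity gives $h(A_i',B_i')\le h(A_i,B_i)$. So (2) yields
$$V\le8(2+\ln(1/\theta))^2(L+1),$$
which proves (a).

For (b), consider the source on $Y$ and $(W_i)_{i\in\mathcal S}$ with $A_i',B_i'$ in place of $A_i,B_i$. By convexity, $h(A_i,A_i')$ and $h(B_i,B_i')$ are at most $\theta h(A_i,B_i)$. By (1), the two sources are within total variation distance $\epsilon$.

In the new source, $\Lambda$ is the posterior log-odds. The error rate of $\operatorname{sign}F$ there exceeds the Bayes error rate by
$$\mathbf E\big(|\tanh(\Lambda/2)|\,1_{\operatorname{sign}F\ne\operatorname{sign}\Lambda}\big)\le\mathbf E\min\{1,|F-\Lambda|\}.$$
Returning to the original source changes each of the two error rates, and the last expectation, by at most $\epsilon$. □

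Next we need a polynomial with an exponential peak. Such polynomials are known from the work of Ivanov and Totik (1990). We give a short construction for the case that we use.

**Lemma 2** *For $N\ge2$ there is a polynomial $\kappa$ of degree $O(N\log N)$ such that $0\le\kappa\le1$ on $[-N,N]$, $\kappa(v)\ge1/2$ for $|v|\le1/25$, and $\kappa(v)\le e^{-2|v|}$ for $1\le|v|\le N$.*

*Proof* For each integer $0\le j\le\log_2N$, choose an odd integer $r_j$ between $3N/2^j$ and $5N/2^j$. Writing $v=N\sin\phi$ with $|\phi|\le\pi/2$, define
$$U_j(v)=\frac{\sin r_j\phi}{r_j\sin\phi}=\frac1{r_j}\sum_{|l|\le(r_j-1)/2}\cos2l\phi,\qquad\kappa=\prod_jU_j^{\,2^{j+2}}.$$
Each $U_j$ is a polynomial in $v$ of degree $r_j-1$, with $|U_j|\le1$ on $[-N,N]$. Hence $0\le\kappa\le1$ there, and $\deg\kappa\le20N(1+\log_2N)$.

If $2^j\le|v|<2^{j+1}$, then $|U_j(v)|\le N/(r_j|v|)\le1/3$, so $\kappa(v)\le e^{-2|v|}$. Finally,
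$$U_j(v)\ge1-r_j^2\phi^2/2\ge1-31v^2/4^j.$$
For $|v|\le1/25$ this gives $\kappa(v)\ge1-248v^2\ge1/2$. □

The peak lets us approximate the contribution of one group with small relative error. For $a,b\in(0,1)$, let
$$\psi(u)=\ln\frac{1-a+ae^u}{1-b+be^u}.$$
None of the bounds below depends on $a$ or $b$.

**Lemma 3** *For every interval $J$ of length $N\ge2$ and every $0<\delta\le1/2$, there is a polynomial $q$ of degree $O\big(\log(1/\delta)(N\log N+\log(1/\delta))\big)$ such that $|q-\psi|\le\delta|\psi|$ on $J$.*

*Proof* We have $\psi'=(a-b)/R$, where
$$R(u)=e^{-u}(1-a+ae^u)(1-b+be^u)$$
is a positive combination of $e^{-u}$, $1$ and $e^u$. Consequently $e^{-|u-t|}\le R(u)/R(t)\le e^{|u-t|}$. By Lemma 2, the polynomial
$$r(u)=\frac1{10}\int_J\frac{\kappa(u-t)}{R(t)}\,dt$$
satisfies $1/600\le rR\le1/2$ on $J$.

Taylor expansion of $e^{\pm u}$ about the midpoint of $J$ gives a polynomial $\tilde R$ of degree $O(N+\log(1/\delta))$ with $|\tilde R/R-1|\le\delta/3$ on $J$. Then $1/900\le r\tilde R\le1$ on $J$. Put
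$$q_1=r\sum_{t=0}^{T-1}(1-r\tilde R)^t,\qquad T=\lceil900\ln(3/\delta)\rceil.$$
On $J$ we have $q_1\tilde R=1-(1-r\tilde R)^T\in[1-\delta/3,1]$, and therefore $|q_1R-1|\le\delta$.

Let $u_*$ be the point of $J$ closest to $0$, and set $q(u)=\psi(u_*)+(a-b)\int_{u_*}^uq_1$. Since $\psi$ is monotone and $\psi(0)=0$,
$$|q(u)-\psi(u)|\le\delta|\psi(u)-\psi(u_*)|\le\delta|\psi(u)|$$
for all $u\in J$. □

A single observed variable can carry arbitrarily strong evidence, so the argument of $\psi$ need not stay in a short interval. However, few variables carry strong evidence at the same time, and we can handle these by interpolation.

**Lemma 4** *Let $n\ge2$ and $0<\delta\le1/2$. Let $P,Q$ be positive product distributions on $\{-1,1\}^m$ with $\sum_jh(P_j,Q_j)\le n+1$, and let $U=\ln(P/Q)$. There are a set $G$ with $P(G),Q(G)\ge1-e^{-n}$ and a polynomial $f$ of degree $O\big(\log(1/\delta)(n\log n+\log(1/\delta))\big)$ such that*
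$$|f-\psi(U)|\le\delta|\psi(U)|\quad\text{on }G.$$

*Proof* Let $\xi_j=\ln(P_j/Q_j)$. Call a pair $(j,z)$, with $z\in\{-1,1\}$, *strong* if $|\xi_j(z)|>1$. Let $E(\mathbf x)$ be the set of strong pairs of the form $(j,x_j)$. For a set $E$ of strong pairs, let $\xi(E)=\sum_{(j,z)\in E}\xi_j(z)$. Then
$$U(\mathbf x)=\xi(E(\mathbf x))+U_0(\mathbf x),\qquad U_0(\mathbf x)=\sum_j\xi_j(x_j)1_{|\xi_j(x_j)|\le1}.$$
Because the variables are binary, $U_0$ is affine in $\mathbf x$.

By (2),
$$\sum_{j,z}\max\{P_j(z),Q_j(z)\}\min\{1,\xi_j(z)^2\}\le18(n+1).$$
Thus, under either distribution, the mean and variance of $|E(\mathbf x)|$ and the variance of $U_0$ are $O(n)$. By the second part of (2), the means of $U_0$ under $P$ and $Q$ differ by $O(n)$. Bernstein's inequality now provides $r=O(n)$ and a single interval $J$ of length $\Theta(n)$, and at least $2$, such that
$$G=\{\mathbf x:|E(\mathbf x)|\le r,\ U_0(\mathbf x)\in J\}$$
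has probability at least $1-e^{-n}$ under both.

For each set $E$ of at most $r$ strong pairs, Lemma 3 gives a polynomial $q_E$ approximating $u\mapsto\psi(\xi(E)+u)$ on $J$ with relative error $\delta$. Define
$$f(\mathbf x)=\sum_{|E|\le r}\ \prod_{(j,z)\in E}\frac{1+zx_j}2\ \sum_{E'\subseteq E}(-1)^{|E\setminus E'|}q_{E'}(U_0(\mathbf x)).$$
The product is the indicator of $E\subseteq E(\mathbf x)$. By Möbius inversion, $f(\mathbf x)=q_{E(\mathbf x)}(U_0(\mathbf x))$ on $G$. The degree of $f$ is at most $r+\max_E\deg q_E$. □

*Proof of Theorem 1* Let $n=\ln(k/\epsilon)$, and let $P_i=\prod_jP_{ij}$ and $Q_i=\prod_jQ_{ij}$ be the distributions of $\mathbf X_i$ given $H_i=1$ and $H_i=-1$.

Whenever $\sum_jh(P_{ij},Q_{ij})>n+1$, discard variables from group $i$ until this sum lies in $[n,n+1]$. By (1), the maximum likelihood guess of $H_i$ from the remaining variables is wrong with probability at most $e^{-n}$. We can resample the discarded variables from the guess, and couple the result to agree with the original data whenever all guesses are right. So discarding raises the Bayes error rate by at most $ke^{-n}=\epsilon$.

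Apply Lemma 1 with $W_i$ equal to what remains of $\mathbf X_i$. Its class-conditional distributions are mixtures of the reduced $P_i$ and $Q_i$, so $\ell_i$ has the form $\psi(\ln(P_i/Q_i))$. Let $\delta=\epsilon/(2V+1)$, so that $\log(1/\delta)=O(L)$. Since $L\le n$, Lemma 4 gives sets $G_i$ and polynomials $f_i$ of degree $O(Ln\log n)$. Define
$$e_i=(f_i-\ell_i)1_{G_i},\qquad c=\sum_{i\in\mathcal S}\mathbf E(e_i\mid Y=-1),\qquad f=w_0-c+\sum_{i\in\mathcal S}f_i.$$

We have $|e_i|\le\delta|\ell_i|$, and the $e_i$ are independent given $Y$. Given either value of $Y$, the variable $\sum_{i\in\mathcal S}e_i-c$ therefore has variance at most $\delta^2V$ and mean at most $\delta V$ in absolute value. It equals $f-\Lambda$ except with probability $ke^{-n}=\epsilon$. Hence
$$\mathbf E\min\{1,|f-\Lambda|\}\le\epsilon+\delta(V+\sqrt V)\le2\epsilon.$$
By Lemma 1, $\operatorname{sign}f$ has error rate at most $\mathrm{opt}+7\epsilon$. Replacing $\epsilon$ by $\epsilon/7$ finishes the proof. □

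Diverse effects allow a lower degree, since the hidden variables themselves can then be estimated.

**Theorem 2** *For every $\epsilon>0$ there is a $C$ such that, for all $k,d\ge1$, every model with $k$ hidden variables and diversity at least $C\,d\,k^{1/d}$ has $\mathrm{opt}_d\le\mathrm{opt}+\epsilon$.*

*Proof* We may assume $\epsilon\le1/16$. Apply Lemma 1 with $W_i=H_i$, noting that $\mathrm{opt}_W\le\mathrm{opt}$. Let $Z_i\in\{0,1\}$ indicate a value of $H_i$ that has probability at most $1/2$, and write $\Lambda=c+\sum_{i\in\mathcal S}w_iZ_i$. Then $w_i^2\,\mathbf{Pr}(Z_i=1)\le2\mathbf E\ell_i^2$ and $|w_i|=O(L)$, so
$$\sum_{i\in\mathcal S}w_i^2\big(1/k+\mathbf{Pr}(Z_i=1)\big)=O(L^3).$$

Let $0<\delta<1$. Suppose that we have polynomials $\hat Z_i$ of degree at most $d$ in $\mathbf X_i$ with
$$\mathbf E(\hat Z_i\mid Z_i)=Z_i,\qquad\mathbf{Var}(\hat Z_i\mid Z_i=1)\le\delta,\qquad\mathbf{Var}(\hat Z_i\mid Z_i=0)\le\delta/k.\tag{3}$$
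Then $F=c+\sum_{i\in\mathcal S}w_i\hat Z_i$ has $\mathbf E(F-\Lambda)^2=O(\delta L^3)$. The theorem follows from Lemma 1 on taking $\delta$ of order $\epsilon^2/L^3$ and rescaling $\epsilon$.

To obtain (3), fix $i$ and let $x=2/(Ck^{1/d})$. Each $\beta$-affected variable has an affine rescaling with conditional mean $Z_i$ and conditional variance at most $1/(4\beta^2)$. Since $m\ge d$, we can split these variables into $d$ parts of size at least $m/(2d)$. Averaging within the parts gives conditionally independent affine estimates $T_1,\dots,T_d$ with conditional mean $Z_i$ and conditional variance at most $x/4$.

Choose $C$, depending only on $\delta$, so large that every $0<x\le2/C$ satisfies $6x<\delta$ and $x^{-6x/\delta}\le2$. Let $t=\lfloor6dx/\delta\rfloor<d$. Let $M$ be the multilinear polynomial that, on $\{0,1\}^d$, indicates whether there are at least $d-t$ ones. Set $\hat Z_i=M(T_1,\dots,T_d)$. Its conditional mean is $M(Z_i,\dots,Z_i)=Z_i$.

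Expand $\hat Z_i$ in products of the variables $T_g-Z_i$. These products are conditionally orthogonal. The coefficient of a product of $j\ge1$ variables is a $j$-fold difference of values of $M$ on $\{0,1\}^d$, so its magnitude is at most $2^j$. It vanishes if $Z_i=1$ and $j\le t$, and also if $Z_i=0$ and $j<d-t$. Therefore
$$\mathbf{Var}(\hat Z_i\mid Z_i=1)\le\sum_{j>t}\binom djx^j\le\sum_{j>t}\Big(\frac{edx}j\Big)^j\le\sum_{j\ge1}\Big(\frac{e\delta}6\Big)^j\le\delta$$
and
$$\mathbf{Var}(\hat Z_i\mid Z_i=0)\le2^dx^{d-t}\le(4x)^d=\frac{(8/C)^d}k\le\frac\delta k.\qquad\square$$

## 4 A lower bound on the diversity

The requirement in Theorem 2 cannot be relaxed by more than a constant factor, even if we only want to do noticeably better than guessing.

**Theorem 3** *For every $\epsilon>0$ there is a $c>0$ such that, whenever $1\le d\le c\ln k$, some model with $k$ hidden variables and diversity at least $c\,d\,k^{1/d}$ has $\mathrm{opt}\le\epsilon$ and $\mathrm{opt}_d\ge1/2-\epsilon$.*

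We will work with a limiting source in which each group is replaced by one real variable. Let $\gamma_\mu$ be the normal density with mean $\mu$ and variance $1$.

**Definition 4** (Gaussian source) In the *Gaussian source* with parameters $k$, $\mu>0$ and $a,b\in[0,1]$, the class $Y$ is uniform. Given $Y$, there are $k$ independent real observations. Their density is $A=(1-a)\gamma_0+a\gamma_\mu$ if $Y=1$, and $B=(1-b)\gamma_0+b\gamma_\mu$ if $Y=-1$.

To pass from Gaussian sources to binary ones, we use three known results. Below, $\mathbf X$ is uniform on a cube $\{-1,1\}^r$ and $\mathbf G$ is standard normal in $\mathbf R^r$. The *influence* of a variable on a multilinear polynomial is the sum of the squared coefficients of the monomials containing it.

- *Regularity* (Diakonikolas et al. 2014, Theorem 1). For any $\tau>0$ and any $f$ of degree at most $d$, there is a decision tree, with depth bounded in terms of $d$ and $\tau$ alone, with the following property. With probability at least $1-\tau$, $\mathbf X$ reaches a leaf where the restriction of $\operatorname{sign}f$ differs on at most a $\tau$ fraction of inputs from some $\operatorname{sign}p$. Here $p$ is multilinear of degree at most $d$, $\mathbf Ep(\mathbf X)^2=1$, and all influences are at most $d\tau$.
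- *Invariance* (Mossel et al. 2010). If multilinear polynomials $p_m$ have bounded degree, bounded $\mathbf Ep_m(\mathbf X)^2$, and largest influence tending to $0$, then $\mathbf Ee^{\mathrm ip_m(\mathbf X)}-\mathbf Ee^{\mathrm ip_m(\mathbf G)}\to0$.
- *Anticoncentration* (Carbery and Wright 2001). If $\deg p\le d$ and $\mathbf Ep(\mathbf G)^2=1$, then $\mathbf{Pr}(|p(\mathbf G)|\le t)=O(d\,t^{1/d})$.

**Lemma 5** *For every Gaussian source, $d\ge1$ and $\epsilon>0$, there is a hidden variable model with $k$ hidden variables and diversity at least $\mu^2/9$, whose $\mathrm{opt}$ is at most $\epsilon$ larger, and whose $\mathrm{opt}_d$ is at most $\epsilon$ smaller, than those of the Gaussian source.*

*Proof* Let $Y$ be uniform, and let $H_i=1$ with probability $a_Y$, where $a_1=a$ and $a_{-1}=b$. Give each $H_i$ exactly $m$ observed variables, with mean $\mu/\sqrt m$ if $H_i=1$ and mean $0$ otherwise. Taking $\beta=\mu/(3\sqrt m)$ shows that the diversity is at least $\mu^2/9$. We let $m\to\infty$ with everything else fixed.

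Let $\mathbf S(\mathbf x)$ have coordinates $S_i=m^{-1/2}\sum_jx_{ij}$. Uniformly on the cube,
$$\prod_j(1+\mu x_{ij}/\sqrt m)=(1+o(1))\,e^{\mu S_i-\mu^2/2}.$$
So the density of class $y$ relative to the uniform distribution is $(1+o(1))D_y(\mathbf S)$, where
$$D_y(\mathbf s)=\prod_i\big(1-a_y+a_ye^{\mu s_i-\mu^2/2}\big).$$
With $D=D_1-D_{-1}$, a classifier $F$ has error rate
$$\frac12-\frac14\mathbf E\big(F(\mathbf X)D(\mathbf S(\mathbf X))\big)+o(1),\tag{4}$$
uniformly in $F$. In the Gaussian source, $D_y$ is the density of class $y$ relative to the standard normal distribution on $\mathbf R^k$. So the analogous formula holds there exactly.

The second moments of $D_y(\mathbf S(\mathbf X))$ are bounded. By the central limit theorem, $\mathbf E|D(\mathbf S(\mathbf X))|$ converges to its Gaussian value, and hence so does $\mathrm{opt}$.

Now let $F_m$ be a best classifier of degree at most $d$. Apply regularity with $\tau\to0$ so slowly that the depth is $o(\sqrt m)$. Overwriting the variables on a path changes $\mathbf S$ by $o(1)$, and hence changes $D_y(\mathbf S)$ by a factor $1+o(1)$. By the second moment bound, events of probability $O(\tau)$ contribute $o(1)$ to (4). Selecting the best of the regular leaves, we obtain multilinear $p_m$ of degree at most $d$, with unit second moment and vanishing influences, such that
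$$\mathbf E\big(F_m(\mathbf X)D(\mathbf S(\mathbf X))\big)\le\mathbf E\big(\operatorname{sign}p_m(\mathbf X)\,D(\mathbf S(\mathbf X))\big)+o(1).\tag{5}$$

Invariance applies to every fixed linear combination of $p_m,S_1,\dots,S_k$. Thus every subsequence has a further subsequence along which $(p_m(\mathbf X),\mathbf S(\mathbf X))$ and $(p_m(\mathbf G),\mathbf S(\mathbf G))$ have the same limit in distribution. By anticoncentration, the first coordinate of the limit has no atom at $0$. By uniform integrability, we may replace $\mathbf X$ with $\mathbf G$ on the right side of (5).

Finally, write $G_{ij}=S_i/\sqrt m+R_{ij}$. The vector $\mathbf S(\mathbf G)$ is standard normal and independent of the residuals $R_{ij}$. Given the residuals, $p_m(\mathbf G)$ is a polynomial of degree at most $d$ in $\mathbf S$. So (4) and (5) show that the error rate of $F_m$ is at least the Gaussian $\mathrm{opt}_d$, minus $o(1)$. □

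We next replace the sign of a polynomial by a smooth function. Write $\|\nabla^tf\|^2$ for the sum of squares of the entries of the tensor of $t$th partial derivatives. Kelley and Meka (2022, Lemma 1.6) proved that there is an absolute constant $C_0$ with the following property. For any $f$ of degree at most $d$, with probability at least $1-\epsilon$,
$$\|\nabla^tf(\mathbf G)\|\le(C_0d^3/\epsilon)\,\|\nabla^{t-1}f(\mathbf G)\|\quad\text{for all }1\le t\le d.\tag{6}$$

**Definition 5** ($\zeta$, $\mathbf v$ and $\Phi$) Given $0<\epsilon<1/2$ and a nonzero polynomial $f$ on $\mathbf R^k$ of degree at most $d$, let
$$\zeta=\frac{\epsilon^2}{C_0d^3},\qquad\mathbf v=(f,\ \zeta\nabla f,\ \dots,\ \zeta^d\nabla^df),\qquad\Phi=\frac f{\|\mathbf v\|}.$$

Some entry of $\mathbf v$ is a nonzero constant, so $\mathbf v$ never vanishes. The case $f=0$ can be ignored, since it gives error rate $1/2$. For a density $A$ on $\mathbf R$, we write $\mathbf E_A$ for expectation over $k$ independent draws from $A$.

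**Lemma 6** *In a Gaussian source, the error rate of $\operatorname{sign}f$ is at least*
$$\frac12-\epsilon-\frac14|\mathbf E_A\Phi-\mathbf E_B\Phi|.$$

*Proof* When (6) holds, $\|\mathbf v\|^2\le f^2/(1-\epsilon^2)$, so $|\Phi-\operatorname{sign}f|\le\epsilon^2$. At all other points the difference is at most $1$. So $\mathbf E|\Phi-\operatorname{sign}f|\le2\epsilon$ under the standard normal distribution. By translating $f$, the same holds for any mean vector, and therefore under $\mathbf E_A$ and $\mathbf E_B$. The error rate equals $\frac12-\frac14(\mathbf E_A\operatorname{sign}f-\mathbf E_B\operatorname{sign}f)$, and the lemma follows. □

Let $\mathbf x^{i\to z}$ denote $\mathbf x$ with its $i$th coordinate replaced by $z$. For any densities $A$ and $B$, differentiating along $B_t=B+t(A-B)$ gives
$$\mathbf E_A\Phi-\mathbf E_B\Phi=\int_0^1\sum_{i=1}^k\mathbf E_{B_t}\left(\int\Phi(\mathbf x^{i\to z})\,(A-B)(z)\,dz\right)dt.\tag{7}$$
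To use this, we bound the total effect of the individual coordinates on $\mathbf v$. The bound does not grow with $k$.

**Lemma 7** *Let $I$ be a compact interval with midpoint $z_0$ and length $|I|$, and let*
$$\Delta_i(\mathbf x)=\min\left\{1,\ \max_{z\in I}\frac{\|\mathbf v(\mathbf x^{i\to z})-\mathbf v(\mathbf x^{i\to z_0})\|}{\|\mathbf v(\mathbf x^{i\to z_0})\|}\right\}.$$
*If a density $B$ is at least $\lambda>0$ on $I$, then $\sum_i\mathbf E_B\Delta_i^2\le4|I|/(\lambda\zeta^2)$.*

*Proof* Let $g_i=\|\partial_i\mathbf v\|/\|\mathbf v\|$. At every point,
$$\sum_i\|\partial_i\mathbf v\|^2=\sum_{t=0}^{d-1}\zeta^{2t}\|\nabla^{t+1}f\|^2\le\zeta^{-2}\|\mathbf v\|^2,$$
so $\sum_ig_i^2\le\zeta^{-2}$. Let $s_i=\int_Ig_i(\mathbf x^{i\to z})\,dz$. Grönwall's inequality gives $\Delta_i\le\min\{1,e^{s_i}-1\}\le2s_i$. By the Cauchy–Schwarz inequality,
$$s_i^2\le\frac{|I|}\lambda\int g_i(\mathbf x^{i\to z})^2B(z)\,dz.$$
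Take expectations and sum over $i$. □

*Proof of Theorem 3* We may assume that $\epsilon$ is small, and it is enough to prove the theorem with $O(\epsilon)$ in place of $\epsilon$. Let $K=\ln(1/\epsilon)$, and take the Gaussian source with
$$a=K/k,\qquad b=0,\qquad\mu^2=c_1d\,k^{1/d}.$$
We choose $c_1$ below, depending only on $\epsilon$, and then take $c\le c_1/9$ sufficiently small.

With $y=(\ln k)/d\ge1/c$, we have $\mu^2=c_1(e^y/y)\ln k$. Also $k\ge e^{1/c}$. So a small enough $c$ ensures that $\mu^2\ge16\ln k\ge d$ and $8K/k\le\epsilon$. The rule that predicts $1$ when some observation exceeds $\mu/2$ then has error rate at most $e^{-K}+ke^{-\mu^2/8}\le2\epsilon$.

Let $I=[-\sqrt d,\sqrt d]$. On $I$, every $B_t$ is at least $e^{-d/2}/6$. By the extremal growth of Chebyshev polynomials, the maximum magnitude on $[-2\mu,2\mu]$ of a polynomial of degree at most $d$ is at most $\Gamma=(4\mu/\sqrt d)^d$ times its maximum magnitude on $I$. Taking inner products with unit vectors extends this to vector-valued polynomials.

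Apply this to $z\mapsto\mathbf v(\mathbf x^{i\to z})-\mathbf v(\mathbf x^{i\to0})$. The normalizations of two nonzero vectors $\mathbf u,\mathbf u'$ are at distance at most $2\|\mathbf u-\mathbf u'\|/\|\mathbf u\|$, and $|\Phi|\le1$. Hence
$$|\Phi(\mathbf x^{i\to z})-\Phi(\mathbf x^{i\to0})|\le2\Gamma\Delta_i(\mathbf x)\quad\text{for }|z|\le2\mu.$$
Each of $\gamma_0$ and $\gamma_\mu$ has mass at most $2/k$ outside this range. Since $A-B=(K/k)(\gamma_\mu-\gamma_0)$, the inner integral in (7) has magnitude at most $(K/k)(4\Gamma\Delta_i+8/k)$.

Now use the Cauchy–Schwarz inequality, Lemma 7, and $\Gamma^2/k=(16c_1)^d$ to get
$$|\mathbf E_A\Phi-\mathbf E_B\Phi|\le\frac{4K}\zeta\Big(48\sqrt d\,e^{d/2}(16c_1)^d\Big)^{1/2}+\epsilon.$$
Because $1/\zeta=C_0d^3/\epsilon^2$, we can choose $c_1$ so that the first term is at most $\epsilon$ for all $d\ge1$. Lemmas 6 and 5 complete the proof. □

## 5 Logarithmic degree is not enough

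By Theorem 2, degree $\lceil\ln k\rceil$ suffices when the diversity is a large multiple of $\ln k$. We now show that, when it is a small multiple, the full degree of Theorem 1 can be necessary.

**Theorem 4** *There is an absolute constant $c>0$ such that, for every $\epsilon>0$ and all sufficiently large $k$, some model with $k$ hidden variables and diversity at least $c\ln k$ has*
$$\mathrm{opt}\le\epsilon\qquad\text{and}\qquad\mathrm{opt}_d\ge1/2-\epsilon\quad\text{for }d=\lfloor c\ln k\ln\ln k\rfloor.$$

We need two more lemmas. The first says that a small change of density that preserves $d$ moments has little effect on $\Phi$, however many observations there are.

**Lemma 8** *Suppose that densities $A'$ and $B$ agree outside a compact interval $I$, are both at least $\lambda$ on $I$, and satisfy $\int_Iq\,(A'-B)=0$ for every polynomial $q$ of degree at most $d$. Then*
$$|\mathbf E_{A'}\Phi-\mathbf E_B\Phi|=O\left(\frac{|I|}{\lambda\zeta^2}\int|A'-B|\right).$$

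*Proof* Fix $i$ and $\mathbf x$. The Hessian of the map sending a vector $\mathbf u$ to the first entry of $\mathbf u/\|\mathbf u\|$ has operator norm $O(\|\mathbf u\|^{-2})$, in any dimension.

If $\Delta_i\le1/2$, expand this map to first order at $\mathbf v(\mathbf x^{i\to z_0})$. For $z\in I$, we find that $\Phi(\mathbf x^{i\to z})$ is within $O(\Delta_i^2)$ of an affine function of $\mathbf v(\mathbf x^{i\to z})$. That function is a polynomial in $z$ of degree at most $d$, so its integral against $A'-B$ is zero. If $\Delta_i>1/2$, then $|\Phi|\le4\Delta_i^2$.

In both cases the inner integral in (7), with $A'$ in place of $A$, is $O(\Delta_i^2\int|A'-B|)$. Apply Lemma 7 to each $B_t$. □

The second lemma is a converse to Lemma 2, in the weighted form that our source requires.

**Lemma 9** *As $N\to\infty$, uniformly over real polynomials $q$ of degree $d\le(N\ln N)/400$,*
$$\int_{-N}^N|q(u)|e^{-u/2}\,du\le o(1)\left(\int_{-N}^Nq(u)^2e^{-u+|u|/4}\,du\right)^{1/2}.$$

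*Proof* Normalize the integral on the right to be $1$. By the Cauchy–Schwarz inequality, the range $|u|>\ln N$ contributes $o(1)$ to the left side. It therefore suffices to prove
$$q(u_0)^2e^{-u_0}=O(N^{-1/200})\quad\text{for }|u_0|\le N/2.\tag{8}$$

Write $u=N\sin\phi$ and $u_0=N\sin\phi_0$, with $|\phi_0|\le\pi/6$. Let $\rho=1-1/N$, and let $\omega$ be the probability measure on the circle with the Poisson density
$$\frac{1-\rho^2}{2\pi|e^{\mathrm i\phi}-\rho e^{\mathrm i\phi_0}|^2}.$$
This density is at most $N/\pi$. At $\phi_0\pm t$, for $1/N\le t\le1$, it is at least $1/(4\pi Nt^2)$. For such $t$,
$$|\sin(\phi_0+t)|+|\sin(\phi_0-t)|\ge2\cos\phi_0\sin t\ge t.$$
These bounds and Poisson's formula give, respectively,
$$\int|u|\,d\omega\ge\frac{\ln N}{4\pi},\qquad\int u\,d\omega=\rho u_0.$$

Let $T(\phi)=q(N\sin\phi)^2\cos\phi$. The upper bound on the density and the normalization imply $\int|T|e^{-u+|u|/4}\,d\omega\le2/\pi$. By Jensen's inequality,
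$$\int\ln|T|\,d\omega\le\rho u_0-\frac{\ln N}{16\pi}.\tag{9}$$

As $T$ is a trigonometric polynomial of degree at most $2d+1$, $|T(\phi)|$ is a constant times a product of at most $4d+2$ factors $|e^{\mathrm i\phi}-r|$. Dropping roots at $0$ and reflecting the other interior roots in the circle, we may assume that every $|r|\ge1$. For each factor, $\int\ln|e^{\mathrm i\phi}-r|\,d\omega=\ln|\rho e^{\mathrm i\phi_0}-r|$, and
$$|\rho e^{\mathrm i\phi_0}-r|^2-\rho|e^{\mathrm i\phi_0}-r|^2=(1-\rho)(|r|^2-\rho)\ge0.$$
It follows that
$$\ln|T(\phi_0)|-\int\ln|T|\,d\omega\le(2d+1)\ln\frac1\rho\le\frac{\ln N}{100}+1.$$
Combine this with (9). Since $\cos\phi_0\ge1/2$, $|\rho u_0-u_0|\le1/2$ and $\frac1{16\pi}-\frac1{100}>\frac1{200}$, we obtain (8). □

*Proof of Theorem 4* Fix $\epsilon<1/2$ and let $k\to\infty$. Define $\mu$, $N$, $b$ and $I$ by
$$k=e^{12\mu^2},\qquad N=\mu^2/2,\qquad\frac b{1-b}=e^{-\mu^2},\qquad I=[\mu,2\mu].$$
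Take $c=10^{-4}$. Then $d\le(N\ln N)/400$ for large $k$, and $\mu^2/9\ge c\ln k$.

Let $B=(1-b)\gamma_0+b\gamma_\mu$, and let $\|\cdot\|_B$ be the norm of $L^2(B)$. Put
$$g=\frac{\gamma_\mu-\gamma_0}B,\qquad K=\sqrt{8/\epsilon},\qquad\eta=\frac K{\sqrt k\,\|g\|_B}.$$
We use the Gaussian source with $a=b+\eta$, so that $A=(1+\eta g)B$.

We first show that almost all of the norm of $g$ comes from $I$. Substitute $u=\mu x-3\mu^2/2$, which is the posterior log-odds of the component $\gamma_\mu$ under $B$. This maps $I$ onto $[-N,N]$. With $\alpha=e^{-\mu^2/8}/(\mu\sqrt{2\pi})$,
$$\gamma_\mu\,dx=\alpha\,e^{-u/2-u^2/(2\mu^2)}\,du,\qquad B\,dx=2b\alpha\cosh(u/2)\,e^{-u-u^2/(2\mu^2)}\,du.\tag{10}$$
Hence
$$\|\gamma_\mu/B\|_B^2=\frac\alpha b\int\frac{e^{-u^2/(2\mu^2)}}{2\cosh(u/2)}\,du=(\pi+o(1))\frac\alpha b,$$
and the range $|u|>N$ contributes only $o(\alpha/b)$. Since $\gamma_0/B\le2$ and $\alpha/b=e^{(7/8+o(1))\mu^2}$, we conclude that
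$$\|g\|_B^2=(\pi+o(1))\,\alpha/b,\qquad\|g1_{\mathbf R\setminus I}\|_B=o(\|g\|_B).\tag{11}$$
In particular, for large $k$ we have $\|g\|_B\le e^{\mu^2/2}$ and $\eta\le e^{-6\mu^2}$. Also $|g|\le1/b\le2e^{\mu^2}$, so $B/2\le A\le2B$.

This is enough to bound the Bayes error rate. The statistic $\sum_ig(x_i)$ has mean $0$ in one class and $K\sqrt k\,\|g\|_B$ in the other. Its variance is at most $2k\|g\|_B^2$ in both. By Chebyshev's inequality, thresholding halfway between the means gives error rate at most $8/K^2=\epsilon$.

Next, $g$ is almost orthogonal on $I$ to polynomials. Let $q$ have degree at most $d$, and regard it as a polynomial in $u$. For $|u|\le N$ we have $2\cosh(u/2)e^{-u^2/(2\mu^2)}\ge e^{|u|/4}$. So (10) gives
$$\|q1_I\|_B^2\ge b\alpha\int_{-N}^Nq^2e^{-u+|u|/4}\,du,\qquad\int_I|q|\gamma_\mu\,dx\le\alpha\int_{-N}^N|q|e^{-u/2}\,du.$$
By Lemma 9, the bound $\gamma_0\le2B$, and (11),
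$$\left|\int_Iq\,g\,B\,dx\right|\le\Big(o\big(\sqrt{\alpha/b}\big)+2\Big)\|q1_I\|_B=o(\|g\|_B)\,\|q1_I\|_B.$$
Let $q_*$ be the orthogonal projection of $g$ onto the polynomials of degree at most $d$ in $L^2(I,B\,dx)$. Taking $q=q_*$ shows that $\|q_*1_I\|_B=o(\|g\|_B)$. By (11), the function $g_1=(g-q_*)1_I$ satisfies
$$\|g-g_1\|_B=o(\|g\|_B).\tag{12}$$

We now apply Lemma 8 to $A'=(1+\eta g_1)B$. On $I$ we have $B\ge e^{-2\mu^2}/6$. Expanding in Legendre polynomials on $I$ gives
$$\max_I|q_*|\le(d+1)\left(\frac1{|I|}\int_Iq_*^2\,dx\right)^{1/2}\le\sqrt6\,(d+1)\,e^{3\mu^2/2}.$$
Thus, for large $k$, $|g_1|\le e^{2\mu^2}$ and $|A'-B|\le e^{-4\mu^2}B$. By construction, $A'-B$ is supported on $I$ and integrates to zero against every polynomial of degree at most $d$, including the constants. So $A'$ is a density, and Lemma 8 applies with $\lambda=e^{-2\mu^2}/12$. It yields
$$|\mathbf E_{A'}\Phi-\mathbf E_B\Phi|=O\big(\mu e^{-2\mu^2}\zeta^{-2}\big)=o(1),$$
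because $1/\zeta$ is bounded by a polynomial in $\mu$.

It remains to compare $A'$ with $A$. Both are at least $B/2$, so (12) gives
$$2k\,h(A,A')\le k\int\frac{(A-A')^2}B=k\eta^2\|g-g_1\|_B^2=o(1).$$
By (1), $|\mathbf E_A\Phi-\mathbf E_{A'}\Phi|=o(1)$.

These estimates are uniform in $f$. By Lemma 6, the Gaussian source has $\mathrm{opt}_d\ge1/2-\epsilon-o(1)$. Applying Lemma 5 and rescaling $\epsilon$ proves the theorem. □

## 6 Some related work

The model and the notion of diverse effects are taken from Bshouty and Long (2012). They proved that a linear classifier has error rate $\mathrm{opt}+o(\mathrm{opt})$ when $m\beta^2=\omega(k\log^2(k/\mathrm{opt})\log(1/\mathrm{opt}))$. The case $d=1$ of Theorem 2 is a fixed-accuracy counterpart of their result, and its proof follows their plan of substituting unbiased estimates for hidden variables. Theorem 1 cannot follow that plan, because the hidden variables may be impossible to estimate accurately.

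For Bayesian network classifiers without hidden variables, Varando et al. (2015) describe polynomials that represent the decision rule exactly. For deep trees, Koehler and Mossel (2022) show that low-degree polynomials can fail to correlate with the root even when it can be reconstructed. Our sources are trees of depth two. Two-state tree models can be learned in polynomial time (Cryan et al. 2001), so our lower bounds concern representation only.

Our Gaussian sources are sparse normal mixtures. The one in Theorem 3 belongs to the detection problem studied by Ingster (1997) and Donoho and Jin (2004). In Theorem 4, the rare component is present in both classes. That an exponential peak costs degree $N\log N$ is part of the theory of fast decreasing polynomials (Ivanov and Totik 1990), and Lemmas 2 and 9 are versions of this fact. Matching moments by subtracting a polynomial on an interval was used by Diakonikolas et al. (2017).

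Smoothing a polynomial threshold function by means of its successive derivatives comes from work on pseudorandom generators (Kane 2011; O'Donnell et al. 2020; Kelley and Meka 2022). Diakonikolas et al. (2025) used such smoothing, with moment matching, to prove lower bounds for polynomial threshold tests in non-Gaussian component analysis; see also Wan et al. (2026). Those bounds rely on a random hidden direction in high dimension. Our observations are one-dimensional, and we rely instead on Lemma 7. Yu (2026) studies polynomial threshold tests on random regular graphs. Buckser and Wein (2026) discuss how such tests differ from the more common second-moment criteria for low-degree polynomials.

## 7 Conclusion

For any fixed accuracy, the degree needed to approach the Bayes error rate on every model with $k$ hidden variables is $\Theta(\log k\log\log k)$. Diversity of order $d\,k^{1/d}$ brings it down to $d$. These results meet at diversity of order $\log k$, where changing the diversity by a constant factor changes the required degree by an unbounded factor. We do not know whether this happens at a sharp threshold.

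Our lower bounds use many observed variables, each weakly affected by its hidden variable. They are tight in terms of $k$ and $m\beta^2$, but they do not determine the answer for a fixed $\beta$, or in terms of the total number of observed variables. We have also not determined the best dependence on $\epsilon$.

Finally, the polynomial in Theorem 1 may be very large on a set of small probability. This is harmless for the error rate, but not for a convex loss. We leave open whether minimizing the hinge loss succeeds at the same degree.
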